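\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Definition}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\intr}{\operatorname{int}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\title{Rigidity of Dynamical Systems that Embed Additive Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When noise is added to a map near an attracting set and every noise sequence
produces exactly one solution, the noise is embedded in the solution space.
We ask which continuous maps of $\R^N$ behave in this way under small noise,
and determine them. Although no regularity is assumed, such a map must be
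block triangular in linear coordinates near its fixed point, and each diagonal
block must be nonexpansive in a norm. A strictness condition makes this
description necessary and sufficient, and for analytic maps that condition can
be dropped. It follows that such a system forgets its input no faster than
exponentially unless it is feedforward near the fixed point. We also show that
a Lyapunov stable system on a connected state space is always synchronized by
additive noise, and that an attracting set can remain Lyapunov stable under
such noise only if its components are contractible.
\end{abstract}

\section{Introduction}

A device that rests at a stable equilibrium and receives a weak signal is
usually expected to respond faithfully. After a transient, its state should
depend on the signal and on nothing else. This is true of stable linear
devices. In this work we find out how far from linear a device can be if it is
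to remain true.

The simplest model of the situation is
\begin{equation}\label{eq_add}
x_{n+1}=g(u_n,x_n):=f(x_n)+u_n ,
\end{equation}
where $f$ is a continuous map on a compact set $X\subset\R^N$, and the input
or noise $u_n$ ranges over a compact set $U\subset\R^N$ with nonempty interior,
such as a small ball. The system has the \emph{unique solution property} (USP),
also called the echo state property \cite{Jaeger}, if each bi-infinite input
admits exactly one bi-infinite solution. Manjunath \cite[Theorems 1--3]{Manju}
proved that the solutions are then uniform attractors, and that the input is
embedded in the solution space whenever $g(\cdot,x)$ is injective, as it is in
\eqref{eq_add}. He applies this to irreducible attracting sets perturbed by
noise, and takes the USP as a natural hypothesis in that setting. Our question
is what the hypothesis says about the unperturbed system: \emph{which maps $f$,
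and which attracting sets, have the USP under small additive noise?}

The zero input shows that the attracting set has to be a fixed point.
Contractions in a norm qualify. So does
\begin{equation}\label{eq_wild}
f(x_1,x_2)=\big(x_1/2+b(x_2),\;x_2/2\big)
\end{equation}
for every continuous $b$ with $b(0)=0$, since two bounded solutions with the
same input agree in the second coordinate and then in the first. Thus $f$ may
be nowhere differentiable. The USP is moreover a topological property, and one
might expect no structure theorem at all.

Our first result is that \eqref{eq_wild} shows the only way in which
irregularity can enter. By Theorem~\ref{Thm1}, the USP forces a \emph{linear}
splitting of the coordinates into blocks in which, near the fixed point,
\begin{equation}\label{eq_casc}
f(x_1,\dots,x_k)=\big(f_1(x_1,\dots,x_k),\,f_2(x_2,\dots,x_k),\dots,f_k(x_k)\big),
\end{equation}
and each $f_i$ is nonexpansive in its own variable $x_i$ for some norm. We call
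such a map a cascade. In particular, if $f$ preserves no nontrivial family of
parallel affine subspaces, then it is automatically Lipschitz. Theorem~\ref{Thm2}
answers the question: the USP holds under small noise if and only if $f$ is a
strict cascade near the fixed point. For analytic $f$, being a cascade is
already sufficient. Stable fixed points as simple as that of the logistic map
at parameter $3$ fail the test.

Theorem~\ref{Thm1} also bounds the Lipschitz constants of the diagonal blocks
by the rate at which the system forgets. Hence a system that forgets faster
than exponentially is feedforward near its fixed point, and remembers at most
$N$ small inputs (Proposition~\ref{Prop_gap}). Another consequence is that a
recurrent network with an invertible input matrix and a non-Lipschitz
activation has the USP for all compact input sets only if its graph has no
cycle, however small its weights are (Proposition~\ref{Prop_net}).

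Earlier work mostly runs in the other direction, deriving the USP from a
Lipschitz bound \cite{Jaeger,Buehner,GO,Mayer}. There are also general converse
results, which produce a forgetting property \cite{Manju,OR}, a Lyapunov function
\cite{Tran} or, for finitely many input values, a new metric \cite{Banakh}.
These give no information on the regularity or the form of $f$. The closest
result known to us is due to Duvall and Sontag \cite[Theorem 2]{DS}. They show
that a Riemannian metric contracted by $\dot x=f(x)+u$ for all $u\in\R^N$ is
constant, and that this can fail for bounded $u$. They also exhibit a globally
stable system that does not entrain to a periodic additive input. In
Theorem~\ref{Thm1} the inputs are arbitrarily small, and neither a derivative
nor a contracted metric is given. For a $C^1$ map the theorem amounts to
linearization together with the known theory of matrix products
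\cite{Barabanov,BW,Wirth}, and our proof uses Barabanov's norms from that
theory. What is new is that the Lipschitz bounds and the linear structure
arise from continuity alone.

For attracting sets other than points the USP is out of reach, but one can
still ask that the noise create no sensitivity, i.e., that nearby states remain
nearby under a common input. We call this uniform stability. It is all that
Theorem~\ref{Thm1} uses, and it has global consequences as well.
Theorem~\ref{Thm3} shows that a uniformly stable system \eqref{eq_add} on a
connected space has exactly one solution for almost every input. The general
criteria for synchronization by noise in \cite{FGS,Newman} assume some local
asymptotic stability and a way of bringing distant points together, whereas we
assume no contraction of any kind. Theorem~\ref{Thm4} deduces that an
attracting set that stays uniformly stable has contractible components, and is
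a periodic orbit if it carries a dense orbit. So every attracting circle or
torus, of every continuous map, becomes sensitive under arbitrarily small
additive noise. For smooth kicked oscillators, shear is known to produce a much
stronger, chaotic instability \cite{LY}. The obstruction found here is
topological and needs no shear.

Section~\ref{Sec_Prelim} fixes the definitions. Section~\ref{Sec_Casc} derives
the cascade structure, and Section~\ref{Sec_Fixed} treats stable fixed points.
Section~\ref{Sec_Sync}, which is independent of these two, deals with
synchronization and general attracting sets. Section~\ref{Sec_Concl} concludes.

\section{Preliminaries}\label{Sec_Prelim}

{\bf Setting.} An \emph{additively driven system} consists of nonempty compact
sets $X,U\subset\R^N$ with $\intr U\neq\emptyset$, a continuous map
$f:X\to\R^N$ with $f(X)+U\subset X$, and the maps $g_u(x)=g(u,x)=f(x)+u$.
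A \emph{solution} for the input $\bar u\in U^{\mathbb Z}$ is a sequence
$\{x_n\}_{n\in\mathbb Z}$ in $X$ satisfying \eqref{eq_add}. By compactness,
every input has at least one. The \emph{reachable set} $X_U$ is the set of all
values of all solutions.

{\bf Notation.} The Euclidean norm is $|\cdot|$, and $\B_r$ is the open ball of
radius $r$ about $0$. We put
\[
\W_n=\{g_{u_{n-1}}\circ\dots\circ g_{u_0}:u_j\in U\},\quad
\W=\bigcup_{n\ge1}\W_n,\quad
\delta_n=\sup_{\Phi\in\W_n}\diam\Phi(X).
\]
The USP is equivalent to $\delta_n\to0$ \cite[Theorem 1]{Manju}. The
\emph{forgetting rate} is $\lambda(g)=\liminf_n\delta_n^{1/n}\in[0,1]$.

Let $\overleftarrow U$ be the product space of left-infinite inputs. The
encoding map $\mathcal E$ sends $(\dots,u_{-2},u_{-1})$ to the set of values
taken at time $0$ by the corresponding solutions. Its continuity in the
Hausdorff metric is called global input-related stability (GIRST). Under the
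USP, $\mathcal E$ is single-valued and defines a continuous surjection
$h:\overleftarrow U\to X_U$, the universal semi-conjugacy of \cite{Manju}.

{\bf Attracting sets.} If $f(X)\subset\intr X$, we call
$\Lambda=\bigcap_n f^n(X)$ the \emph{attracting set} of $f$. It satisfies
$f(\Lambda)=\Lambda$. For small $\epsilon>0$, the choice
$U=\overline{\B}_\epsilon$ gives an additively driven system, denoted by
$g^\epsilon$. Every asymptotically stable fixed point is the attracting set of
a suitable neighborhood $X$.

\begin{Definition}\rm
The system $g$ is \emph{uniformly stable} if $\W$ is equicontinuous.
\end{Definition}

The USP implies uniform stability, since $\delta_n\to0$ and each $\W_n$ is
equicontinuous.

\begin{Definition}\rm
Let $V\subset X$ be nonempty, convex and open in $\R^N$, and let $\lambda\ge0$.
The map $f$ is a \emph{$\lambda$-cascade} on $V$ if there are linear subspaces
$\{0\}=E_0\subsetneq E_1\subsetneq\dots\subsetneq E_k=\R^N$ and seminorms
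$\|\cdot\|_i$ on $E_i$ with kernel $E_{i-1}$ such that, whenever $x,y\in V$ and
$y-x\in E_i$,
\begin{equation}\label{eq_def}
f(y)-f(x)\in E_i\quad\text{and}\quad\|f(y)-f(x)\|_i\le\lambda\|y-x\|_i .
\end{equation}
A \emph{cascade} is a $1$-cascade. It is \emph{strict} if for no $i$ is there a
sequence of pairs $(x_n,y_n)_{n\ge0}$ in $V\times V$ with
\begin{equation}\label{eq_chain}
\begin{gathered}
y_n-x_n\in E_i,\qquad y_{n+1}-x_{n+1}=f(y_n)-f(x_n),\\
\|y_n-x_n\|_i=\|y_0-x_0\|_i>0\qquad\text{for all }n\ge0.
\end{gathered}
\end{equation}
\end{Definition}

In a basis adapted to the subspaces $E_i$, a cascade has the form
\eqref{eq_casc}. It is certainly strict if $\|f(y)-f(x)\|_i<\|y-x\|_i$ whenever
the right-hand side is positive.

{\bf Results used.} A set of linear operators on a nonzero finite-dimensional
real space is \emph{irreducible} if it has no common invariant subspace other
than $\{0\}$ and the whole space. We rely on three classical theorems.
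\begin{enumerate}
\item[(A)] If $\{T_1,\dots,T_m\}$ is irreducible, there are a norm and a number
$\rho\ge0$ such that $\max_j\|T_jz\|=\rho\|z\|$ for all $z$
\cite{Barabanov,Wirth}.
\item[(B)] A compact Hausdorff topological semigroup $S$ contains an idempotent
$e$ such that $eSe$ is a compact group with identity $e$ \cite{Numakura}.
\item[(C)] A compact group acting effectively and transitively on a connected,
locally connected, finite-dimensional compact metric space is a Lie group
\cite[Section 6.3]{MZ}. The space is then a closed manifold with an invariant
Riemannian metric.
\end{enumerate}

\section{Cascade Structure of a Uniformly Stable System}\label{Sec_Casc}

We show in this section that $f$ is a cascade on any region within which the
input can move the state freely.

\begin{Definition}\rm
A nonempty convex set $V\subset X$, open in $\R^N$, is \emph{steerable} if
$y-f(x)\in U$ for all $x,y\in V$.
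\end{Definition}

Every sufficiently small ball about a fixed point of $g_u$ with $u\in\intr U$
is steerable.

\begin{Theorem}\label{Thm1}
Let $g$ be an additively driven system that is uniformly stable, for instance
one with the USP. Then $f$ is a $\lambda(g)$-cascade on every steerable set.
\end{Theorem}

Since $f$ has no Jacobian, we work with averaged ones. Their products are not
derivatives of anything in $\W$. However, if an average of increments of $f$ is
long, then one of the increments is long, and the input can steer the state to
the place where that increment occurs.

A \emph{density} on an open convex set $V$ is a function
$\psi\in C_c^\infty(V)$ with $\psi\ge0$ and $\int\psi=1$. Define the matrix
$J_\psi$ by
\[
J_\psi z=-\int f(x)\,\langle\nabla\psi(x),z\rangle\,dx ,
\]
and let $\mathcal J$ be the set of all these matrices, which may be unbounded.
Write $\psi^a=\psi(\cdot-a)$. Where $\supp\psi+a\subset V$, the function
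$a\mapsto\int f(x+a)\psi(x)\,dx=\int f\psi^a$ is smooth with derivative
$J_{\psi^a}$. So if $\supp\psi+z\subset V$, then
\begin{equation}\label{eq_avg}
\int\big(f(x+z)-f(x)\big)\psi(x)\,dx=\int_0^1J_{\psi^{tz}}\,z\,dt .
\end{equation}

\begin{Lemma}\label{Lemma_transfer}
Let $E$ be a subspace invariant under $\mathcal J$, and let $x,x+z\in V$ with
$z\in E$. Then $f(x+z)-f(x)\in E$. If a seminorm on $E$ satisfies
$\|Jw\|\le\lambda\|w\|$ for all $J\in\mathcal J$ and $w\in E$, then
$\|f(x+z)-f(x)\|\le\lambda\|z\|$.
\end{Lemma}

{\bf Proof.} The right-hand side of \eqref{eq_avg} has the stated properties.
Let the support of $\psi$ shrink to the point $x$. $\blacksquare$

\begin{Lemma}\label{Lemma_alt}
Let $\mathcal T$ be a nonempty irreducible set of operators and $\lambda\ge0$.
At least one of the following holds.
\begin{enumerate}
\item[(i)] Some norm satisfies $\|Tz\|\le\lambda\|z\|$ for all
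$T\in\mathcal T$ and all $z$.
\item[(ii)] There are $T_1,\dots,T_m\in\mathcal T$, a norm and $\rho>\lambda$
such that $\max_j\|T_jz\|=\rho\|z\|$ for all $z$.
\end{enumerate}
\end{Lemma}

{\bf Proof.} Let $T_1,T_2,\dots$ be dense in $\mathcal T$. For large $m$ the set
$\{T_1,\dots,T_m\}$ has the same linear span as $\mathcal T$, so it is
irreducible, and (A) gives a norm $p_m$ and a number $\rho_m$. If (ii) fails,
then $\rho_m\le\lambda$ for all these $m$. Scale $p_m$ to have maximum $1$ on a
fixed Euclidean unit sphere. The $p_m$ are then $1$-Lipschitz, and a
subsequence converges locally uniformly to a nonzero seminorm $p$. We have
$p(T_jz)\le\lambda p(z)$ for all $j$, and hence $p(Tz)\le\lambda p(z)$ for all
$T\in\mathcal T$. The kernel of $p$ is a proper invariant subspace, so $p$ is a
norm. $\blacksquare$

\medskip
{\bf Proof of Theorem~\ref{Thm1}.} Let $V$ be steerable and
$\lambda=\lambda(g)$. Choose a maximal chain
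$\{0\}=E_0\subsetneq\dots\subsetneq E_k=\R^N$ of subspaces invariant under
$\mathcal J$. The operators induced by $\mathcal J$ on $E_i/E_{i-1}$ form an
irreducible set. We regard norms on this quotient as seminorms on $E_i$ with
kernel $E_{i-1}$. If (i) of Lemma~\ref{Lemma_alt} holds for every $i$, then
Lemma~\ref{Lemma_transfer} gives \eqref{eq_def}, and we are done.

Suppose instead that (ii) holds for some $i$, with $T_j$ induced by
$J_{\psi_j}$. Fix $\mu\in(\lambda,\rho)$ and put $K=\bigcup_j\supp\psi_j$.
Choose $\eta>0$ such that $K+\overline\B_\eta\subset V$ and such that, for
$|a|\le\eta$ and every $j$, the operator induced by $J_{\psi_j^a}$ is within
$\rho-\mu$ of $T_j$ in the operator norm associated with $\|\cdot\|$.

{\bf Claim.} For each $z\in E_i$ with $|z|\le\eta$ there is $x\in K$ with
$\|f(x+z)-f(x)\|\ge\mu\|z\|$.

{\bf Proof of Claim.} These increments lie in $E_i$ by
Lemma~\ref{Lemma_transfer}. Choose $j$ with $\|T_jz\|=\rho\|z\|$. By
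\eqref{eq_avg} and the choice of $\eta$,
\[
\int\|f(x+z)-f(x)\|\,\psi_j(x)\,dx\ \ge\ \rho\|z\|-(\rho-\mu)\|z\|=\mu\|z\|.
\]
Since $\psi_j$ is a density supported in $K$, the claim follows.

By uniform stability there is $\tau\in(0,\eta]$ such that $|x-y|\le\tau$ implies
$|\Phi(x)-\Phi(y)|\le\eta$ for all $\Phi\in\W$. Take
$z_0\in E_i\setminus E_{i-1}$ with $|z_0|\le\tau$. Given $z_n\in E_i$ with
$|z_n|\le\eta$, choose $x_n\in K$ by the claim and set
\[
z_{n+1}=f(x_n+z_n)-f(x_n)\in E_i .
\]
If $n\ge1$, also set $u_{n-1}=x_n-f(x_{n-1})$, which lies in $U$ because $V$ is
steerable. The map $g_{u_{n-1}}$ sends $x_{n-1}$ to $x_n$ and
$x_{n-1}+z_{n-1}$ to $x_n+z_n$. Thus, whatever the next input is,
$z_{n+1}=\Phi(x_0+z_0)-\Phi(x_0)$ for some $\Phi\in\W_{n+1}$. Hence
$|z_{n+1}|\le\eta$, and the construction continues forever.

There is $c>0$ with $|z|\ge c\|z\|$ on $E_i$. Therefore
$\delta_n\ge|z_n|\ge c\mu^n\|z_0\|$ for all $n\ge1$. This gives
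$\lambda(g)\ge\mu$, a contradiction. $\blacksquare$

\begin{Remark}\rm\label{Rem_spec}
The proof shows that every $J\in\mathcal J$ is block triangular with diagonal
blocks of norm at most $\lambda(g)$. Its spectral radius is therefore at most
$1$.
\end{Remark}

\begin{Example}\rm
The input has to act in all directions. Consider
$g(u,(x,y))=(y^{1/3}/2+u,\,x^3)$ on $[-1,1]^2$ with a scalar input
$|u|\le1/2$. The substitution $y=s^3$ turns it into
$(x,s)\mapsto(s/2+u,x)$, so it has the USP. The map $g_0$ is not Lipschitz near
$0$. If it were a cascade there, a single line $E_1$ would be invariant under
all its Jacobians. But for $xy\ne0$ their eigenlines have the nonconstant
slopes $\pm\sqrt{18}\,|x||y|^{1/3}$.
\end{Example}

We next apply Theorem~\ref{Thm1} to recurrent networks. Chipera, Du and Tsapara
\cite{Chipera} report behaviour consistent with the USP for activations
modelled on the Cantor function, and leave the theory for H\"older activations
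open. Their experiments use leaky networks, sampled inputs and finite
approximations of the activation. For networks without leak that must cope with
all inputs, the answer is as follows. The \emph{graph} of a matrix $B$ has an
arc $l\to j$ whenever $B_{jl}\ne0$, and loops count as cycles.

\begin{Proposition}\label{Prop_net}
Let $\sigma:\R\to[-1,1]$ be continuous but not Lipschitz, and let
$\overline\sigma$ apply it to each coordinate. Let $A,B$ be $N\times N$ matrices
with $A$ invertible. The system $g(u,x)=\overline\sigma(Au+Bx)$ on $[-1,1]^N$
has the USP for every compact $U\subset\R^N$ if and only if the graph of $B$ has
no directed cycle.
\end{Proposition}

{\bf Proof.} If there is no cycle, the state is a function of the last $N$
inputs, and the USP follows.

Conversely, put $f=B\overline\sigma$. The relations $y_n=Au_n+Bx_n$ and
$x_{n+1}=\overline\sigma(y_n)$ identify the solutions of $g$ with those of
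$y_{n+1}=f(y_n)+Au_{n+1}$ on $B[-1,1]^N+AU$. Any bounded open cube is steerable
for this system when $U$ is a large enough closed ball.

Let $I$ be the set of numbers $-\int\sigma\psi'$, where $\psi$ is a density on
$\R$. It is convex, and it is unbounded, since otherwise $\sigma$ would be
Lipschitz by Lemma~\ref{Lemma_transfer}. Applying Remark~\ref{Rem_spec} to
product densities, we find that $B\operatorname{diag}(d_1,\dots,d_N)$ has
spectral radius at most $1$ for all $d\in I^N$. Up to sign, the coefficients of
its characteristic polynomial are
\[
\sum_{|P|=m}\det B_{PP}\prod_{j\in P}d_j,\qquad 1\le m\le N,
\]
where $P$ runs over subsets of $\{1,\dots,N\}$. These polynomials are thus
bounded on $I^N$. Varying one $d_j$ at a time shows that they are constant, so
all principal minors of $B$ vanish. But the vertices $P$ of a shortest directed
cycle would span no other arcs, and would give $\det B_{PP}\neq0$.
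$\blacksquare$

\section{Stable Fixed Points that Embed Small Noise}\label{Sec_Fixed}

Throughout this section $f(X)\subset\intr X$ and the attracting set is $\{0\}$.
If $g^\epsilon$ has the USP for one value of $\epsilon$, then it has the USP for
all smaller values.

\begin{Theorem}\label{Thm2}
The following are equivalent.
\begin{enumerate}
\item[(i)] The system $g^\epsilon$ has the USP for all sufficiently small
$\epsilon>0$.
\item[(ii)] The map $f$ is a strict cascade on some ball about $0$.
\end{enumerate}
If $f$ is real analytic near $0$, they are also equivalent to:
\begin{enumerate}
\item[(iii)] The map $f$ is a cascade on some ball about $0$.
\end{enumerate}
\end{Theorem}

We need two lemmas. The second is a form of LaSalle's invariance principle.

\begin{Lemma}\label{Lemma_small}
Let $V\subset X$ be an open ball about $0$. There is $r>0$ with
$\B_{2r}\subset V$ such that, for all small $\epsilon$, the system $g^\epsilon$
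satisfies $X_U\subset V$ and $\Phi(\B_{2r})\subset V$ for every $\Phi\in\W$.
\end{Lemma}

{\bf Proof.} Choose $n$ with $f^n(X)\subset V$. For each $m$, the maps in $\W_m$
tend uniformly to $f^m$ as $\epsilon\to0$. So for small $\epsilon$ we have
$\Phi(X)\subset V$ for all $\Phi\in\W_n$, and hence for all $\Phi\in\W_m$ with
$m\ge n$. In particular $X_U\subset V$. For the finitely many $m<n$, use
$f^m(0)=0$ and continuity. $\blacksquare$

\begin{Lemma}\label{Lemma_LaSalle}
Suppose that $f$ is a cascade on $V\supset X_U$ and that $g$ lacks the USP. Then
some input has two solutions $\{x_n\},\{y_n\}$ that satisfy \eqref{eq_chain} for
some $i$.
\end{Lemma}

{\bf Proof.} Let $\mathcal P$ be the set of pairs of solutions with a common
input. It is shift-invariant and compact in the product topology. Let $i$ be
the least index such that $y_0-x_0\in E_i$ throughout $\mathcal P$. As the USP
fails, $i\ge1$, and $\|y_0-x_0\|_i$ attains a maximum $m>0$ on $\mathcal P$.
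Along any pair in $\mathcal P$, the sequence $\|y_n-x_n\|_i$ is nonincreasing
by \eqref{eq_def}. For a maximizing pair it therefore equals $m$ for all
$n\le0$. Any limit point of the shifted pairs $\{(x_{n-l},y_{n-l})\}_n$ as
$l\to\infty$ has the required property. $\blacksquare$

\medskip
{\bf Proof of Theorem~\ref{Thm2}.} ((i) $\Longrightarrow$ (ii)). Fix $\epsilon$
for which $g^\epsilon$ has the USP. A small ball $V$ about $0$ is steerable, so
$f$ is a cascade on $V$ by Theorem~\ref{Thm1}. If \eqref{eq_chain} held, then
$\{x_n\}$ and $\{y_n\}$ would both be forward orbits for the input
$u_n=x_{n+1}-f(x_n)\in U$. Their distance would be bounded away from zero,
contradicting $\delta_n\to0$.

((ii) $\Longrightarrow$ (i)). Combine Lemmas~\ref{Lemma_small} and
\ref{Lemma_LaSalle}.

It remains to prove (iii) $\Longrightarrow$ (i) for analytic $f$. Let $V$ be a
ball about $0$ on which $f$ is an analytic cascade, and take $r$ from
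Lemma~\ref{Lemma_small}. Choose $c>0$ such that, for every $i$, we have
$|z|\ge c\|z\|_i$ on $E_i$ and $\|z\|_i\ge c|z|$ on $E_i\cap E_{i-1}^\perp$. Fix
$n$ with $\diam f^n(X)<c^2r$. For small $\epsilon$, the conclusions of
Lemma~\ref{Lemma_small} hold, $X_U\subset\B_{r/2}$, and
\begin{equation}\label{eq_small}
\delta_n<c^2r .
\end{equation}

Suppose that $g^\epsilon$ lacks the USP. Take the input, the two solutions and
the index $i$ from Lemma~\ref{Lemma_LaSalle}, and put
$\Phi=g_{u_{n-1}}\circ\dots\circ g_{u_0}$. Orbits starting in $\B_{2r}$ stay in
$V$. Hence $\Phi$ is analytic on $\B_{2r}$, and is a cascade there with the same
subspaces and seminorms as $f$. Write the orthogonal projection of $y_0-x_0$
onto $E_i\cap E_{i-1}^\perp$ as $s_0v$, with $|v|=1$ and $0<s_0\le r$. The
points $y_0$ and $x_0+s_0v$ differ by an element of $E_{i-1}$, and so do their
images. Thus
\[
\|\Phi(x_0+s_0v)-\Phi(x_0)\|_i=\|y_n-x_n\|_i=\|y_0-x_0\|_i=s_0\|v\|_i .
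\]
By the Hahn--Banach theorem there is a linear functional $\ell$ on $E_i$ with
$|\ell|\le\|\cdot\|_i$ for which the function
\[
q(s)=\ell\big(\Phi(x_0+sv)-\Phi(x_0)\big),\qquad 0\le s\le r,
\]
satisfies $q(s_0)=s_0\|v\|_i$. Since $q(0)=0$ and $q$ is
$\|v\|_i$-Lipschitz, $q(s)=s\|v\|_i$ on $[0,s_0]$. As $q$ is analytic, this
holds on all of $[0,r]$. Then
$|\Phi(x_0+rv)-\Phi(x_0)|\ge c\,q(r)\ge c^2r$, contradicting \eqref{eq_small}.
$\blacksquare$

\begin{Example}\rm
For $N=1$, condition (ii) says that $|f(x)-f(y)|<|x-y|$ for all distinct $x,y$
near $0$. Indeed, a pair with equality yields \eqref{eq_chain} when it is
repeated, in alternating order if $f$ reverses it. The map $f(x)=-x-3x^2$ is the
logistic map at parameter $3$, centred at its asymptotically stable fixed
point. It fails the condition, so it loses the USP under arbitrarily small
noise.

Analyticity cannot be weakened to smoothness in Theorem~\ref{Thm2}. Take
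$f(x)=x-\int_0^x\beta$, where $\beta:\R\to[0,1]$ is smooth, vanishes on a
sequence of intervals accumulating at $0$, and is not identically zero on any
one-sided neighborhood of $0$. Then (iii) holds and (ii) fails.
\end{Example}

\begin{Example}\rm
Consider the critical Neimark--Sacker map $f(z)=\zeta z(1+c|z|^2)$ on
$\mathbb C$, where $|\zeta|=1$, $\zeta$ is not a root of unity, and
$\operatorname{Re}c<0$. The rotation $Df(0)$ preserves no line, and is
nonexpansive only for multiples of the Euclidean norm. So $f$ is a cascade near
$0$ exactly when $\|Df(z)\|=|1+2cs|+|c|s\le1$ for all small $s=|z|^2>0$. This
reads $4\operatorname{Re}c+2|c|+3|c|^2s\le0$. Hence the USP holds under small
noise if and only if
\[
|\operatorname{Im}c|<\sqrt3\,|\operatorname{Re}c| .
\]
Compare the small-shear condition of \cite{Doan}, which is sufficient for
synchronization of the Hopf normal form by white noise.
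\end{Example}

When $g^\epsilon$ has the USP, let $\omega_n$ be the largest distance between
the values of $h$ at two inputs with the same last $n$ entries.

\begin{Proposition}\label{Prop_gap}
Suppose that $g^\epsilon$ has the USP and $\liminf_n\omega_n^{1/n}=0$. Then in
some linear coordinates near $0$, the $j$th component of $f$ depends only on
$x_{j+1},\dots,x_N$. For all sufficiently small noise amplitudes, $h$ depends
only on the last $N$ inputs.
\end{Proposition}

{\bf Proof.} Restrict $g^\epsilon$ to the compact invariant set
$X_U=h(\overleftarrow U)$, which contains $g(U,0)=\overline\B_\epsilon$. For the
restricted system $\delta_n=\omega_n$. By Theorem~\ref{Thm1}, $f$ is a
$0$-cascade on a ball $V$ about $0$. That is, $y-x\in E_i$ implies
$f(y)-f(x)\in E_{i-1}$, which is the first assertion. Two orbits in $V$ with the
same input therefore coincide after $k\le N$ steps, and
Lemma~\ref{Lemma_small} gives the second assertion. $\blacksquare$

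\medskip
The bound $N$ is attained by the shift matrix that implements delay
coordinates. For polynomial maps, a related triangularization follows from
strong nilpotency of the Jacobian \cite{EH}.

\section{Synchronization and General Attracting Sets}\label{Sec_Sync}

We now turn to the global consequences of uniform stability. A uniformly stable
system need not contract anything, as rotations of a circle show. In $\R^N$,
additive noise rules out such behaviour.

\begin{Theorem}\label{Thm3}
Let $g$ be a uniformly stable additively driven system.
\begin{enumerate}
\item[(i)] Some uniform limit of maps in $\W$ has a finite image.
\item[(ii)] If $X$ is connected, the inputs with exactly one solution form a
residual set. This set has probability one when the $u_n$ are independent with
a common law whose support is $U$. Moreover, $g$ has the USP if and only if it
has the GIRST.
\end{enumerate}
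\end{Theorem}

The idea is that the part of $X$ which cannot be contracted is a manifold on
which translations act by isometries. A homothety of $\R^N$ can be imitated
along a curve by deleting a fixed fraction of its increments and translating
the others. It therefore shrinks the manifold, which is impossible. The curve
need not be rectifiable in $\R^N$, so the increments to be deleted must be
chosen with care. For this we use the rounding argument of B\'ar\'any and
Grinberg \cite{BG}, whose proof we recall.

\begin{Lemma}\label{Lemma_round}
Let $v_1,\dots,v_n\in\R^D$ and $t\in(0,1)$. There are
$\theta_1,\dots,\theta_n\in\{0,1\}$ such that
$\big|\sum_{j\le l}(\theta_j-t)v_j\big|\le D\max_j|v_j|$ for all $l\le n$.
\end{Lemma}

{\bf Proof.} We construct $\theta^l\in[0,1]^l$ with
$\sum_{j\le l}(\theta^l_j-t)v_j=0$ and with at most $D$ entries in $(0,1)$. To
obtain $\theta^l$, append $t$ to $\theta^{l-1}$. If $D+1$ entries now lie in
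$(0,1)$, move them along a linear dependence among the corresponding $v_j$ until
one of them reaches $0$ or $1$. Entries equal to $0$ or $1$ are never changed.
Finally, round $\theta^n$ to $\theta\in\{0,1\}^n$. The first $l$ entries of
$\theta$ differ from those of $\theta^l$ in at most $D$ places, and by at most
$1$ in each. $\blacksquare$

\medskip
{\bf Proof of Theorem~\ref{Thm3}. Proof of (i).} By the Arzel\`a--Ascoli
theorem, the uniform closure $S$ of $\W$ is a compact topological semigroup.
Take $e\in S$ as in (B) and put $M=e(X)$. Then
$\Gamma=\{e\circ s|_M:s\in S\}$ is a compact group of homeomorphisms of $M$. We
show that $M$ is finite.

Choose $u_*$ and $\epsilon>0$ with $u_*+\overline\B_\epsilon\subset U$. Put
$\beta=e\circ g_{u_*}|_M\in\Gamma$ and $\iota=g_{u_*}\circ\beta^{-1}:M\to X$.
For $a\in M$ and $|w|\le\epsilon$, we have
$\iota(a)+w=g_{u_*+w}(\beta^{-1}(a))\in X$. Thus
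\[
\gamma_w(a):=e(\iota(a)+w)
\]
defines an element $\gamma_w\in\Gamma$. It depends continuously on $w$, and
$\gamma_0$ is the identity. In particular $\iota$ is an embedding, and
$\iota\circ e$ retracts the open set $\iota(M)+\B_\epsilon$ onto $\iota(M)$.
Hence $M$ is locally connected and has finitely many components. Let $M_0$ be
one of them. It suffices to show that $M_0$ is a point.

Let $G$ be the compact group of restrictions to $M_0$ of those elements of
$\Gamma$ that preserve $M_0$. Each $\gamma_w$ preserves $M_0$, being homotopic
to the identity. If $a,b\in M_0$ are close, then
$\gamma_{\iota(b)-\iota(a)}(a)=b$. So the orbits of $G$ are open, and $G$ is
transitive. By (C), $M_0$ is a closed connected manifold with a Riemannian
distance $d$ for which every $\gamma_w$ is an isometry.

Fix $t\in(0,1)$ with $t\max|\iota|\le\epsilon/2$. For $0\le s\le t$, define
$\kappa_s:M_0\to M_0$ by
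\[
\kappa_s(a)=e\big((1-s)\iota(a)\big)=\gamma_{-s\iota(a)}(a).
\]
This is a homotopy from the identity to $\kappa_t$.

{\bf Claim.} $d(\kappa_t(a),\kappa_t(b))\le(1-t)\,d(a,b)$ for all
$a,b\in M_0$.

{\bf Proof of Claim.} Divide a shortest geodesic from $a$ to $b$ into $n$ equal
parts by the points $a=a_0,\dots,a_n=b$, and put
$z_j=\iota(a_j)-\iota(a_{j-1})$. Apply Lemma~\ref{Lemma_round} to
$v_j=(z_j,1/n)\in\R^{N+1}$. Its bound $\eta_n=(N+1)\max_j|v_j|$ tends to $0$ as
$n\to\infty$, since $\iota$ is uniformly continuous. Set
\[
w_l=-t\iota(a)-\sum_{j\le l}\theta_jz_j,\qquad p_l=\iota(a_l)+w_l .
\]
Then $|w_l+t\iota(a_l)|\le\eta_n$. So for large $n$ we have $|w_l|\le\epsilon$
and $e(p_l)=\gamma_{w_l}(a_l)\in M_0$. If $\theta_l=1$, then $p_l=p_{l-1}$. If
$\theta_l=0$, then $w_l=w_{l-1}$, and since $\gamma_{w_l}$ is an isometry,
\[
d\big(e(p_{l-1}),e(p_l)\big)=d(a_{l-1},a_l)=d(a,b)/n .
\]
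The last coordinate of the $v_j$ shows that at most $n(1-t+\eta_n)$ of the
$\theta_l$ vanish. Therefore $d(e(p_0),e(p_n))\le(1-t+\eta_n)\,d(a,b)$. Now
$p_0=(1-t)\iota(a)$ and $|p_n-(1-t)\iota(b)|\le\eta_n$. Letting $n\to\infty$
proves the claim.

If $M_0$ had positive dimension, $\kappa_t$ would have degree $1$ modulo $2$ and
would be surjective. By the claim, its image would also have smaller diameter
than $M_0$. So $M_0$ is a point.

{\bf Proof of (ii).} Now $M=e(X)$ is finite and connected, so $e$ is constant.
Hence for every $j\ge1$ there are $n_j$ and a nonempty open set
$O_j\subset U^{n_j}$ of input words whose maps have images of diameter less than
$1/j$. Consider the inputs in which, for every $j$, words from $O_j$ occur
arbitrarily far in the past. They form a dense $G_\delta$ set, which has
probability one by the independence of disjoint blocks. Two solutions for such
an input satisfy $\liminf_{n\to-\infty}|x_n-y_n|=0$, so they coincide by uniform
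stability. Finally, the GIRST and the USP are equivalent as soon as one input
has exactly one solution \cite[Proposition 2]{Manju}. $\blacksquare$

\begin{Theorem}\label{Thm4}
Let $f:X\to\intr X$ be continuous with attracting set $\Lambda$, and suppose
that $g^\epsilon$ is uniformly stable for some $\epsilon>0$. Then $\Lambda$ has
finitely many components, and each of them is contractible. If some forward
orbit in $\Lambda$ is dense in $\Lambda$, then $\Lambda$ is a periodic orbit.
\end{Theorem}

{\bf Proof.} The iterates $f^n$ belong to $\W$. Their limit points as
$n\to\infty$ form a compact semigroup, which contains an idempotent
$R=\lim_jf^{n_j}$ with $n_j\to\infty$. Clearly $R(X)\subset\Lambda$, and
$R(\Lambda)=\Lambda$ because $f(\Lambda)=\Lambda$. Thus $R$ retracts $X$ onto
$\Lambda$. Since $f^{n_j}$ tends to the identity on $\Lambda$, the map
$f|_\Lambda$ is a homeomorphism. Since $\Lambda\subset\intr X$, the set
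$\Lambda$ is a Euclidean neighborhood retract and has finitely many components.

Let $C$ be a component. The limit map $e$ of Theorem~\ref{Thm3}(i) is constant
on $C$. If $\Phi\in\W_n$ is close enough to $e$, then $R(\Phi(C))$ lies in a
ball contained in $X$. Contracting this ball and applying $R$ shows that
$R\circ\Phi|_C$ is null-homotopic in $\Lambda$. Scaling the $n$ inputs of $\Phi$
down to zero gives a homotopy in $\Lambda$ from $R\circ\Phi|_C$ to $f^n|_C$.
Composing with $(f|_\Lambda)^{-n}$, we find that the inclusion of $C$ in
$\Lambda$ is null-homotopic. The homotopy stays in the component $C$, so $C$ is
contractible.

Some power of $f$ maps $C$ to itself. By the Lefschetz theorem for compact
Euclidean neighborhood retracts, $C$ contains a periodic point $p$. Suppose that
the forward orbit of $x\in\Lambda$ is dense in $\Lambda$. It comes arbitrarily
close to $p$, so by equicontinuity it converges to the orbit of $p$. Since
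$x=\lim_jf^{n_j}(x)$, the point $x$ lies on that orbit, which is therefore all
of $\Lambda$. $\blacksquare$

\begin{Example}\rm
The components need not be points. The nearest-point projection onto a compact
convex set is nonexpansive, so it is uniformly stable under additive noise, and
that set is its attracting set. Additivity, on the other hand, is essential. On
an annulus, the system
$(r,\vartheta)\mapsto((1+r)/2+u_1,\;\vartheta+\alpha+u_2)$ in polar coordinates
is uniformly stable and has an attracting circle at $u=0$. By
Theorem~\ref{Thm4}, the same unperturbed map loses uniform stability when the
noise is added in Cartesian coordinates.
\end{Example}

\section{Conclusions}\label{Sec_Concl}

Under additive noise, the unique solution property is far more restrictive than
the stability of the unperturbed system. Near a stable fixed point it holds
exactly for strict cascades. The feedback within each block of coordinates must
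be nonexpansive in a norm, and irregular nonlinearities are confined to the
feedforward connections between blocks. These are the maps to which the
embedding theorems of \cite{Manju} apply when the perturbation is small and
additive. Even the weaker requirement that noise create no sensitivity forces
synchronization on connected state spaces, and excludes every attracting set
with a noncontractible component.

The input constructed in the proof of Theorem~\ref{Thm1} adapts to the pair of
orbits and is in general not periodic. We do not know whether a merely
continuous map must be a cascade if uniqueness of solutions is assumed only for
periodic inputs.

\end{document}
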